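# Instance-Optimal Private Online Prediction from Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which data-dependent regret bounds for prediction from experts survive differential privacy. Against an oblivious adversary, the best known private guarantees are $\tilde O(\sqrt T+1/\varepsilon)$ for horizon $T$ and $\tilde O(\sqrt{L^\star/\varepsilon}+1/\varepsilon)$ when the best expert has loss $L^\star$. We give one efficient $\varepsilon$-differentially private algorithm whose regret on every sequence $S$ is $\tilde O(\mathrm{OPT}(S)+1/\varepsilon)$. Here $\mathrm{OPT}(S)$ is the minimax regret of a non-private learner that is told $S$ in advance, against an adversary that may only delete and reorder rounds. The algorithm therefore matches, simultaneously and up to polylogarithmic factors, every non-private regret bound that does not increase under these two operations, at an additive cost of $\tilde O(1/\varepsilon)$. It also attains path-length and corruption-robust stochastic bounds. Invariance under reordering cannot be dropped from the general statement: we exhibit an order-dependent bound for which privacy costs a multiplicative factor $\tilde\Omega(1/\sqrt\varepsilon)$.

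## 1 Introduction

In online prediction from experts (OPE), a learner selects one of $N$ experts in each of at most $T$ rounds and then sees the losses of all of them. Its regret is the amount by which its total loss exceeds $L^\star$, the smallest total loss of an expert. When each round records information about a person, the sequence of selections should be differentially private (DP) [14].

The worst-case cost of this requirement is now understood. Asi et al. [3] obtained regret $\tilde O(\sqrt T+1/\varepsilon)$ under $\varepsilon$-DP, which is optimal up to polylogarithmic factors.

Without privacy, however, the worst case is only a starting point. Regret is far below $\sqrt T$ when the best expert has small loss, when the losses vary little, or when one expert is consistently ahead. Li and Ye [24] brought the first of these guarantees to the private setting, with regret $\tilde O(\sqrt{L^\star/\varepsilon}+1/\varepsilon)$. They also identified the obstacle. Easy data call for a large learning rate, and a large learning rate exposes individual rounds.

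This obstacle arises for every notion of easy data, but their remedy is specific to small losses: the learner updates only after its current expert has accumulated enough loss. This leaves a general question. Must each adaptive guarantee be privatized separately, or can a private learner exploit whatever structure a non-private learner can?

### 1.1 Our contribution

Throughout, the adversary is oblivious, $N,T\ge2$, and $0<\varepsilon\le1$. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $T$. Let $\mathrm{Reg}(\mathcal A,S)$ be the expected regret of a learner $\mathcal A$ on a sequence $S=(\ell_1,\dots,\ell_n)$ with $n\le T$. Write $S'\preceq S$ if $S'$ is obtained from $S$ by deleting some rounds and permuting the rest, and define

$$\mathrm{OPT}(S)=\inf_{\mathcal B}\ \max_{S'\preceq S}\ \mathrm{Reg}(\mathcal B,S').$$

The learner $\mathcal B$ need not be private or efficient, and it may be designed for this particular $S$. Put

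$$\iota_1=\ln^2N\,(\ln\ln 4N)^3,\qquad \iota_2=\ln^2N\,\ln T\,\ln(NT).$$

**Theorem 1.1.** *There is a polynomial-time $\varepsilon$-differentially private algorithm $\mathcal A$, given only $N$, $T$ and $\varepsilon$, such that for every $S$,*

$$\mathrm{Reg}(\mathcal A,S)=O\Big(\iota_1\ln N\cdot(\mathrm{OPT}(S)+1)+\frac{\iota_2}{\varepsilon}\Big).$$

The factor multiplying $\mathrm{OPT}(S)$ depends on neither $T$ nor $\varepsilon$. Some growth with $N$ is unavoidable even without privacy (Appendix B). The additive term is also needed. On the constant sequences with losses $(0,1)$ and $(1,0)$ we have $\mathrm{OPT}=0$, while group privacy forces regret $\Omega(\min(T,1/\varepsilon))$ on one of them.

Call a function $B$ from sequences to $[0,\infty]$ *monotone* if $S'\preceq S$ implies $B(S')\le B(S)$. If some learner has regret at most a monotone $B$ on all sequences, then $\mathrm{OPT}\le B$. This gives a general transfer principle.

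**Corollary 1.2.** *For every monotone regret bound $B$ that is achievable without privacy, the same algorithm satisfies $\mathrm{Reg}(\mathcal A,S)=\tilde O(B(S)+1/\varepsilon)$ for all $S$. In particular, on any class of sequences closed under deletion and reordering, its regret is $\tilde O(R+1/\varepsilon)$, where $R$ is the non-private minimax regret of the class.*

We derive Theorem 1.1 from an explicit bound, which can also benefit from the actual order of the rounds. Let

$$L_t(i)=\sum_{s\le t}\ell_s(i),\qquad L_t^\star=\min_iL_t(i),\qquad \Gamma_t(i)=L_t(i)-L_t^\star .$$

With $\ell_0=0$ and $\partial_t=\ell_t-\ell_{t-1}$, let $V_t(i,j)=\sum_{s\le t}(\partial_s(i)-\partial_s(j))^2$. Define $\rho(S)$ as the least $\rho\ge1$ such that

$$V_t(i,j)\le\rho\,\big(\rho+\Gamma_t(i)+\Gamma_t(j)\big)\qquad\text{for all }t\le n\text{ and }i,j\in[N].$$

Thus $\rho(S)$ is small if experts that are near the lead at the same time have had similar losses up to that time.

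**Theorem 1.3.** *For every $S$, the algorithm of Theorem 1.1 satisfies $\mathrm{Reg}(\mathcal A,S)=O(\iota_1\rho(S)+\iota_2/\varepsilon)$.*

**Comparison with previous results.** The following special cases hold simultaneously and need no tuning (Appendix A).

| Sequence | Regret, up to polylogarithmic factors |
|---|---|
| Arbitrary | $\sqrt{L^\star}+1/\varepsilon$ |
| Arbitrary | $\sqrt{\max_i\sum_t\partial_t(i)^2}+1/\varepsilon$ |
| I.i.d. with gap $\gamma$, and $H$ corrupted rounds | $1/\gamma+\sqrt{H/\gamma}+1/\varepsilon$ |
| Square loss on a fine grid, arbitrary labels | $1/\varepsilon$ |

Up to polylogarithmic factors, the first row already implies the upper bounds of both [3] and [24]. For $L^\star=T^{1/2}$ and $\varepsilon=T^{-1/4}$, those bounds are $T^{1/2}$ and $T^{3/8}$, and ours is $T^{1/4}$. In the other rows $L^\star$ may be $\Theta(T)$, in which case neither earlier bound is below $\sqrt T$.

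Obliviousness is necessary. Against adaptive adversaries, [24] proves an $\tilde\Omega(\sqrt T)$ lower bound with $L^\star=0$, and then $\mathrm{OPT}=0$. We show that Corollary 1.2 also fails if $B$ is only required to be monotone under deletions. Call the first minimizer of $\ell_t$ the *winner* of round $t$. Let $J(S)$ be the number of maximal runs of rounds with the same winner. Deleting rounds never increases $J(S)$.

**Theorem 1.4.** *Regret $O(\sqrt{J(S)\log N}+\log N)$ is achievable without privacy. Now let $N\ge T+2$ and $\delta\le T^{-2}$, and let $1\le J\le\varepsilon T$ be an integer. Every $(\varepsilon,\delta)$-differentially private learner has regret at least $\frac18\sqrt{J/\varepsilon}-3$ on some $S$ with $J(S)\le J$.*

For $\varepsilon=T^{-1/3}$ and $J=T^{2/3}$, an additive cost would give regret $\tilde O(T^{1/3})$, whereas the lower bound is $\Omega(\sqrt T)$.

### 1.2 Related work

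Non-private data-dependent guarantees include small-loss bounds [9], variation and path-length bounds [12, 20, 25], and excess-loss bounds [19]. The quantity $\rho$ is a pathwise analogue of the Bernstein condition [8], which gives fast online rates for stochastic losses [23]. Foster, Rakhlin and Sridharan studied which adaptive bounds are achievable [17]. They also gave algorithms matching the empirical Rademacher complexity, which is optimal among bounds that ignore the labels [18]. That quantity involves all experts, while $\rho$ discounts those far from the lead. Banerjee, Bhatt and Yu [7] compete on each sequence with the better of follow-the-leader and a given worst-case guarantee. Our benchmark is modeled on order-oblivious [1] and subset-based [13] instance optimality. We know of no earlier guarantee like Theorem 1.1, even without privacy.

Private OPE goes back to [15]. Agarwal and Singh [2] obtained an additive privacy cost polynomial in $N$. Lazy algorithms made this cost logarithmic in $N$ but polynomial in $T$ [4, 6], and [3] removed both polynomial dependences. Separate algorithms treat realizable losses [5], small losses [24] and stochastic gaps [10]. Our algorithm is closest to that of [3], and Section 3 describes what we take from it.

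## 2 Preliminaries

The adversary fixes $\ell_1,\dots,\ell_n\in[0,1]^N$ before the game. The learner knows the upper bound $T$ on $n$, and it chooses $i_t$ after seeing $\ell_1,\dots,\ell_{t-1}$. Its regret is $\mathrm{Reg}(\mathcal A,S)=\mathbb E\sum_{t\le n}\ell_t(i_t)-L_n^\star$.

For a nonempty finite set $P$ and $z\in\mathbb R^P$, let $\Phi(z)=-\frac1\lambda\ln\sum_{i\in P}e^{-\lambda z(i)}$. Then

$$\min z-\frac{\ln|P|}\lambda\le\Phi(z)\le\min z.\tag{1}$$

The next lemma is the usual one-step bound for optimistic multiplicative weights [12, 25].

**Lemma 2.1.** *Let $0<\lambda\le1/2$ and $\ell,\ell'\in[0,1]^P$, and let $p(i)\propto e^{-\lambda(z(i)+\ell'(i))}$. Then*

$$\Phi(z+\ell)-\Phi(z)\ge\langle p,\ell\rangle-\lambda\,\mathrm{Var}_p(\ell-\ell').$$

*Proof.* Center $\ell-\ell'$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives

$$\Phi(z+\ell)-\Phi(z+\ell')=-\tfrac1\lambda\ln\mathbb E_pe^{-\lambda(\ell-\ell')}\ge\langle p,\ell-\ell'\rangle-\lambda\mathrm{Var}_p(\ell-\ell').$$

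By Jensen's inequality, $\Phi(z+\ell')-\Phi(z)=\frac1\lambda\ln\mathbb E_pe^{\lambda\ell'}\ge\langle p,\ell'\rangle$. Add the two bounds. ∎

**Definition 2.2** (Differential privacy [14, 16]). Two sequences of equal length are neighbors if they differ in one round. A learner $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all sets $O$ of output sequences. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use basic adaptive composition, post-processing and group privacy [16], together with two standard mechanisms. The sensitivity of a query is its largest change between neighbors.

**Theorem 2.3** ($\mathsf{AboveThreshold}$ [16]). *There is an $\varepsilon$-DP mechanism that answers up to $M$ adaptively chosen sensitivity-$1$ queries with $\top$ or $\bot$, and halts at the first $\top$. With probability at least $1-\beta$, every query answered $\top$ has value at least $-\alpha$ and every query answered $\bot$ has value at most $\alpha$, where $\alpha=8\ln(2M/\beta)/\varepsilon$.*

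**Theorem 2.4** (Binary tree counter [11, 15], padded as in [2]). *Let $d=\lceil\log_2T\rceil+1$. There is a data-independent random vector $(\xi_0,\dots,\xi_T)$ such that releasing $\sum_{s\le t}y_s+\xi_t$ for all $t$ is $\varepsilon$-DP for streams $y_s\in[0,1]$. Every $\xi_t$ is distributed as a sum of $d$ independent $\mathrm{Lap}(d/\varepsilon)$ variables.*

Since $\mathbb Ee^{\pm\varepsilon\xi_t/(2d)}=(4/3)^d$, we have $|\xi_t|\le2d(d+\ln(2/\beta))/\varepsilon$ with probability at least $1-\beta$.

## 3 Algorithm and analysis

We take our overall plan from Asi et al. [3]. The learner follows only a small pool of experts, whose losses can be counted privately. Experts enter the pool at random thresholds. An expert that keeps improving after it enters earns the learner a profit, and these profits pay for moving to a coarser scale.

Their implementation uses nested copies of multiplicative weights and time windows, and its errors scale with the square root of the number of rounds. To reach $\rho(S)$ we need a scheme with no clock, whose error involves only experts that are near the lead together.

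We organize the pool around a perturbed leader [22]. An expert is *admitted* when it comes within about $2\Delta$ of that leader, and it receives a bonus of $\Delta$. It is still behind, so granting the bonus costs almost nothing. It is *promoted* when it leads all other experts by about $2\Delta$, and the bonus is then withdrawn. Each withdrawal earns the learner $\Omega(\Delta)$. The perturbation ensures that, in expectation, promotions are a constant fraction of admissions. We double $\Delta$ when the pool fills or when the variation inside it becomes too large.

Let $C$ be a sufficiently large absolute constant and $m=\lceil C\ln N\rceil$. Epoch $k=1,2,\dots$ uses

$$\varepsilon_k=\frac{\varepsilon}{2^k},\qquad \Delta=\frac{C^4m\ln T\ln(NT)}{\varepsilon_k},\qquad \lambda=\frac{C\ln m}{\Delta},\qquad K=\frac{\Delta}{C^2m\ln^3m}.\tag{2}$$

The number $K$ is the current guess for $\rho(S)$. For large $C$ we have $15\le m\le2C\ln N$, $\Delta\ge4$ and $\lambda\le\varepsilon/6$. Since $\ln^3m\le2m$, we also have $K\ge1$.

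Given perturbations $g\in[0,\infty)^N$, define the perturbed loss and the *margin* of expert $i$ by

$$x_t(i)=L_t(i)-g(i),\qquad \mu_t(i)=\min_{j\ne i}x_t(j)-x_t(i).$$

The call $\mathsf{Test}(q\ge\theta)$ submits $(q-\theta)/12$ to an instance of $\mathsf{AboveThreshold}$ with privacy parameter $\varepsilon_k/(6m+3)$. A fresh instance starts at the beginning of each epoch and after each $\top$.

---

**Algorithm 1: Instance-optimal private prediction from experts**

For epochs $k=1,2,\dots$, with parameters (2):

1. If $\Delta\ge T$, play expert $1$ in all remaining rounds.
2. Draw independent exponential variables $g(1),\dots,g(N)$ with mean $\Delta$. For each $i$, draw independent counter noise $(\xi_t(i))_t$ with privacy parameter $\varepsilon_k/(3m)$. Set $P\gets\emptyset$ and $Q\gets\emptyset$.
3. In each round $t$ of the epoch:
   - **Admit.** For each $i\notin P$ in turn, add $i$ to $P$ if $|P|<m$ and $\mathsf{Test}(\mu_{t-1}(i)\ge-2\Delta)=\top$.
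   - **Promote.** For each $i\in P\setminus Q$ in turn, add $i$ to $Q$ if $\mathsf{Test}(\mu_{t-1}(i)\ge2\Delta)=\top$.
   - **Close.** If $|P|\in\{0,m\}$, or else if
   $$\mathsf{Test}\Big(\max_{i,j\in P}\big\{V_{t-1}(i,j)/K-\Gamma_{t-1}(i)-\Gamma_{t-1}(j)\big\}\ge\Delta\Big)=\top,$$
   play expert $1$ and start the next epoch in round $t+1$.
   - **Sample.** Otherwise, play $i\in P$ with probability proportional to
   $$\exp\Big(-\lambda\big(x_{t-1}(i)+\xi_{t-1}(i)-\Delta\mathbf 1[i\notin Q]+\ell_{t-1}(i)\big)\Big).$$

---

Each round takes a number of arithmetic and sampling operations polynomial in $N$ and $\log T$.

### 3.1 Privacy analysis

**Lemma 3.1.** *Algorithm 1 is $\varepsilon$-differentially private.*

*Proof.* Fix the perturbations of all epochs, which are independent of the data. The tests depend on neither the counter noise nor the sampled experts. We may therefore generate the output in three stages.

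First, generate all test outcomes. Each of $\mu_t(i)$ and $\Gamma_t(i)$ has sensitivity at most $2$. One loss vector affects at most two summands of $V_t(i,j)$, and each lies in $[0,4]$. As $K\ge1$, every tested quantity has sensitivity at most $12$, given the earlier outcomes. An epoch has at most $m$ admissions and $m$ promotions, so it queries at most $2m+1$ instances. This stage costs at most $\sum_k\varepsilon_k/3\le\varepsilon/3$. It determines the epochs and the sets $P,Q$ in every round.

Second, for each epoch and each expert $i$ in its final pool, release the whole sequence $(L_t(i)+\xi_t(i))_t$. There are at most $m$ such experts per epoch, so this stage also costs at most $\varepsilon/3$.

Third, sample the experts. Given the first two stages, these samples are independent, and $\ell_s$ affects only the distribution of $i_{s+1}$. Changing $\ell_s$ changes each unnormalized weight by a factor of at most $e^\lambda$. It therefore changes each probability by a factor of at most $e^{2\lambda}\le e^{\varepsilon/3}$.

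Composing the three stages proves the lemma. ∎

### 3.2 Regret analysis

Fix $S$, and consider an epoch with $\Delta<T$ that starts in round $a\le n$. All probabilities are conditional on this start. A round is *regular* if it reaches the Sample step. The regular rounds are $a,\dots,b$, where possibly $b=a-1$. The last round of the epoch is $b'=b+1$ if the epoch closes, and $b'=b=n$ otherwise. Let $P_t,Q_t$ be the sets used for sampling in round $t$, with $Q_{a-1}=\emptyset$. The regret of the epoch is

$$R=\sum_{t=a}^{b'}\ell_t(i_t)-(L^\star_{b'}-L^\star_{a-1}).$$

These quantities add up over epochs to the total regret.

As in [2], we freeze the counter noise. Let $\xi\in\mathbb R^N$ be an independent copy of $\xi_0$, and let $p_t$ be the sampling distribution with $\xi$ in place of $\xi_{t-1}$. Let $\hat R$ be $R$ with $\ell_t(i_t)$ replaced by $\langle p_t,\ell_t\rangle$ in regular rounds. Given $g$ and the test outcomes, each $\xi_{t-1}$ has the same distribution as $\xi$. Hence $\mathbb ER=\mathbb E\hat R$.

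Let $\mathcal E$ be the event that $\|\xi\|_\infty\le\Delta/4$ and that every call $\mathsf{Test}(q\ge\theta)$ in the epoch is accurate. Here accurate means that $\top$ implies $q\ge\theta-\Delta/4$ and $\bot$ implies $q\le\theta+\Delta/4$.

**Lemma 3.2.** $\Pr[\mathcal E]\ge1-1/(NT)$.

*Proof.* At most $2N+1$ instances of $\mathsf{AboveThreshold}$ are queried, each at most $3NT$ times. Apply Theorem 2.3 to each of them, and the tail bound after Theorem 2.4 to each coordinate of $\xi$, with $\beta=1/(4N^2T)$. Every error is $O(m\ln T\ln(NT)/\varepsilon_k)$, with a constant independent of $C$. This is at most $\Delta/4$ for large $C$. ∎

The next lemma is deterministic. It bounds the variation that can accumulate among pairs with similar histories, even if the pair changes in every round.

**Lemma 3.3.** *Let $P$ be a nonempty set of at most $m$ experts. For $\sigma>0$, let*

$$M_t(\sigma)=\max\big\{(\partial_t(i)-\partial_t(j))^2:\ i,j\in P,\ V_t(i,j)\le\sigma^2\big\}.$$

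*Then $\sum_{t=1}^nM_t(\sigma)\le120\,\sigma^2m\ln^2m$.*

*Proof.* For $i,u\in P$ define

$$f_t(i,u)=\sqrt{1+V_t(i,u)/\sigma^2},\qquad \pi_t(i)=-\ln\sum_{u\in P}e^{-f_t(i,u)},\qquad w_t^i(u)=e^{\pi_t(i)-f_t(i,u)}.$$

Each $w_t^i$ is a distribution on $P$. Since $f_t(i,u)\ge1=f_t(i,i)$, we have $1-\ln m\le\pi_t(i)\le1$. Jensen's inequality gives

$$\pi_t(i)-\pi_{t-1}(i)\ge\sum_uw_t^i(u)\big(f_t(i,u)-f_{t-1}(i,u)\big)\ge\sum_uw_t^i(u)\frac{(\partial_t(i)-\partial_t(u))^2}{2\sigma^2f_t(i,u)}.\tag{3}$$

In particular, every $\pi_t(i)$ is nondecreasing in $t$.

Suppose that $M_t(\sigma)>0$ is attained by $i\ne j$. The function $\sqrt{V_t}$ is a Euclidean distance, so $|f_t(i,u)-f_t(j,u)|\le1$ for all $u$. It follows that $w_t^j\ge e^{-2}w_t^i$.

Let $U=\{u:f_t(i,u)\le1+\ln(2m)\}$. Every $u\notin U$ has $w_t^i(u)\le1/(2m)$, so $w_t^i(U)\ge1/2$. For $u\in U$, both $f_t(i,u)$ and $f_t(j,u)$ are at most $2+\ln(2m)\le2\ln m$. Moreover,

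$$(\partial_t(i)-\partial_t(u))^2+(\partial_t(j)-\partial_t(u))^2\ge M_t(\sigma)/2.$$

Adding (3) for $i$ and $j$ shows that $\sum_{u\in P}\pi_t(u)$ increases by at least $M_t(\sigma)/(16e^2\sigma^2\ln m)$ in round $t$. Its total increase is at most $m\ln m$, and $16e^2<120$. ∎

We now show that an epoch has a bounded cost and that each promotion reduces it.

**Lemma 3.4.** *Let $G=\max_ig(i)$. On $\mathcal E$,*

$$\hat R\le2G+(4+\ln N)\Delta-\frac\Delta2|Q_b|.$$

*Proof.* If no round is regular, then $\hat R\le1$ and the claim holds. So assume $b\ge a$.

In a regular round $t$ the pool is not full, so every $i\notin P_t$ was tested and rejected. One round changes a margin by at most $1\le\Delta/4$. Therefore

$$\mu_{t-1}(i)\le-\tfrac74\Delta\quad\text{and}\quad\mu_t(i)\le-\tfrac32\Delta\qquad\text{for all }i\notin P_t.\tag{4}$$

In particular, $P_t$ contains every minimizer of $x_{t-1}$ and of $x_t$.

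*The potential.* At any moment, let $z(i)=x(i)+\xi(i)-\Delta\mathbf 1[i\notin Q]$ for $i\in P$, where $x$ is the current vector of perturbed losses. Then

$$x(i)-\tfrac54\Delta\le z(i)\le x(i)+\tfrac14\Delta.\tag{5}$$

We follow $\Phi(z)$ from just after the admissions of round $a$ until $\ell_b$ has been added. Note that $\ln m/\lambda\le\Delta/2$. By (1) and (5), the initial value is at least $L^\star_{a-1}-G-\frac74\Delta$. The pool $P_b$ contains a minimizer of $x_b$, so the final value is at most $L_b^\star+\frac14\Delta$. In between, the potential changes in three ways.

- *Admission of $i$ in a round $t>a$.* By (4) for round $t-1$, the pool already contains a minimizer $j$ of $x_{t-1}$, and $x_{t-1}(i)\ge x_{t-1}(j)+\frac32\Delta$. By (5), $z(i)\ge z(j)$. So the sum defining $\Phi$ at most doubles. All admissions together decrease $\Phi$ by at most $m/\lambda\le\Delta\ln N$.
- *Promotion of $i$.* Its margin is at least $\frac74\Delta$. By (5), it minimizes $z$ both before and after its bonus is withdrawn. So $\min z$ increases by $\Delta$, and by (1), $\Phi$ increases by at least $\Delta/2$.
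- *Addition of $\ell_t$.* By Lemma 2.1, $\Phi$ increases by at least $\langle p_t,\ell_t\rangle-\lambda\mathrm{Var}_{p_t}(\partial_t)$.

A closing round costs at most $1$, and $L^\star_{b'}\ge L^\star_b$. Summing the changes gives

$$\hat R\le1+G+(2+\ln N)\Delta-\frac\Delta2|Q_b|+\lambda\sum_{t=a}^b\mathrm{Var}_{p_t}(\partial_t).\tag{6}$$

*The variance.* Fix a regular round $t$, and let $j\in P_t$ minimize $x_{t-1}$. Since $x_{t-1}(j)\le L^\star_{t-1}$, we have $\Gamma_{t-1}(j)\le G$. Define the *level* of $i\in P_t$ as the least integer $r\ge0$ with $x_{t-1}(i)\le x_{t-1}(j)+(r+3)\Delta$.

If $i$ has level $r\ge1$, then by (5),

$$z(i)+\ell_{t-1}(i)-z(j)-\ell_{t-1}(j)\ge(r+2)\Delta-\tfrac32\Delta-1\ge r\Delta.$$

So $p_t(i)\le e^{-\lambda r\Delta}=m^{-Cr}$. Hence level $r$ has total probability at most $2^{-r}$, and this is trivially true for $r=0$ as well.

An expert $i$ of level $r$ has $\Gamma_{t-1}(i)\le G+(r+3)\Delta$. The closing test of round $t$ returned $\bot$, so

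$$V_t(i,j)\le K\big(\Gamma_{t-1}(i)+\Gamma_{t-1}(j)+\tfrac54\Delta\big)+4\le K\big(2G+(r+6)\Delta\big)=:\sigma_r^2.$$

With $M_t$ defined from the pool $P_b$, we obtain

$$\mathrm{Var}_{p_t}(\partial_t)\le\sum_ip_t(i)(\partial_t(i)-\partial_t(j))^2\le\sum_{r\ge0}2^{-r}M_t(\sigma_r).$$

By (2), $\lambda Km\ln^2m=1/C$. Lemma 3.3 now yields

$$\lambda\sum_{t=a}^b\mathrm{Var}_{p_t}(\partial_t)\le\frac{120}C\sum_{r\ge0}2^{-r}\big(2G+(r+6)\Delta\big)=\frac{120}C(4G+14\Delta)\le G+\Delta.$$

Substituting into (6) completes the proof. ∎

To count promotions, we use two sets that depend on $g$ but not on the privacy noise. For $a-1\le t\le n$, let

$$A_t=\{i:\mu_{s-1}(i)>-3\Delta\text{ for some }s\in[a,t]\},\qquad B_t=\{i:\mu_{s-1}(i)>3\Delta\text{ for some }s\in[a,t]\}.$$

Let $\tau$ be the first $t\le n$ with $|A_t|\ge m$, and let $\tau=n+1$ if there is none. The next proof shifts one exponential perturbation, as in [22].

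**Lemma 3.5.** $\mathbb E|B_{\tau-1}|\ge e^{-6}(m-1)\Pr[\tau\le n]$.

*Proof.* Call $i$ *early* if $i\in A_t\setminus A_{t-1}$ for some $t$ with $|A_{t-1}|\le m-2$. If $\tau\le n$, consider the first $t$ with $|A_t|\ge m-1$. All members of this $A_t$ are early, so there are at least $m-1$ early experts.

Suppose that $i$ is early under $g$, with entry round $t$. Let $g'$ be $g$ with $6\Delta$ added to coordinate $i$. At every time, this raises the margin of $i$ by $6\Delta$ and raises no other margin. Under $g'$ we thus have $\mu_{t-1}(i)>3\Delta$, which forces $\mu_{t-1}(j)<-3\Delta$ for every $j\ne i$. Consequently

$$i\in B_t(g')\qquad\text{and}\qquad A_t(g')\subseteq A_{t-1}(g)\cup\{i\}.$$

The last set has at most $m-1$ elements. Hence $\tau(g')>t$, and $i\in B_{\tau-1}$ under $g'$.

The map $g\mapsto g'$ is a translation, and it multiplies the density by $e^{-6}$. Therefore $\Pr[i\in B_{\tau-1}]\ge e^{-6}\Pr[i\text{ is early}]$. Sum over $i$. ∎

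Once the guess $K$ is large enough, an epoch that closes pays for the next one.

**Lemma 3.6.** *Let $W=30\Delta\ln N$, and let $F$ be the event that the epoch closes. Then $\mathbb ER\le W$. If $K\ge\rho(S)$, then $\mathbb ER\le W-2W\Pr[F]$. Both claims also hold for an epoch with $\Delta\ge T$.*

*Proof.* An epoch with $\Delta\ge T$ never closes and has $R\le T\le W$. So assume $\Delta<T$.

Suppose that $K\ge\rho(S)$ and $\mathcal E$ holds. The quantity in the closing test is at most $K<\frac34\Delta$, so that test never returns $\top$. The pool is nonempty after the first Admit step, because a minimizer of $x_{a-1}$ cannot be rejected. Every expert admitted by round $t$ belongs to $A_t$. Hence the epoch can close only in a round $t\ge\tau$, and $F\cap\mathcal E$ implies $\tau\le n$. Moreover, rounds $a,\dots,\tau-1$ are regular. By (4) and the accuracy of the promotion tests, $B_{\tau-1}\subseteq Q_b$.

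Set $Z=|B_{\tau-1}|$ if $K\ge\rho(S)$, and $Z=0$ otherwise. On $\mathcal E$ we have $|Q_b|\ge Z$ in both cases. Off $\mathcal E$ we have $\hat R+\Delta Z/2\le T+N\Delta/2$. Also $\mathbb EG\le(1+\ln N)\Delta$. Lemmas 3.2 and 3.4 give

$$\mathbb ER+\frac\Delta2\mathbb EZ\le(6+3\ln N)\Delta+\frac{T+N\Delta/2}{NT}\le(7+3\ln N)\Delta\le\frac W2.$$

This proves the first claim. If $K\ge\rho(S)$, then for large $C$, Lemma 3.5 gives

$$\frac\Delta2\mathbb EZ\ge2W\Pr[\tau\le n]\ge2W\Big(\Pr[F]-\frac1{NT}\Big)\ge2W\Pr[F]-\frac W2.$$

The second claim follows. ∎

*Proof of Theorem 1.3.* Index the parameters by the epoch, so that $W_{k+1}=2W_k$. Let $u_k$ be the probability that epoch $k$ starts by round $n$. Only finitely many $u_k$ are nonzero. Let $k_0$ be the least $k\ge1$ with $K_k\ge\rho(S)$. Epoch $k+1$ starts only if epoch $k$ closes, so Lemma 3.6 gives

$$\mathrm{Reg}(\mathcal A,S)\le\sum_{k<k_0}W_k+\sum_{k\ge k_0}(u_kW_k-u_{k+1}W_{k+1})\le2W_{k_0}.$$

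If $k_0=1$, then $W_{k_0}=O(\iota_2/\varepsilon)$. Otherwise $K_{k_0}<2\rho(S)$, and $W_{k_0}=O(\rho(S)\,m\ln^3m\ln N)=O(\iota_1\rho(S))$. ∎

## 4 Lower bounds

### 4.1 A lower bound for every instance

We show that a large value of $\rho(S)$ forces large regret even on a learner that knows $S$. Together with Lemma 3.1 and Theorem 1.3, the next lemma proves Theorem 1.1.

**Lemma 4.1.** *Let $h=1+\ln N$. For every $S$, we have $\rho(S)\le2048\,h\,(\mathrm{OPT}(S)+1/4)$.*

*Proof.* For each $t$, fix a minimizer $i_t^\star$ of $L_t$, and let $D_t(i)=\sum_{s\le t}(\ell_s(i)-\ell_s(i_t^\star))^2$. Let $\kappa$ be the least number that is at least $1$ and satisfies

$$D_t(i)\le\kappa(\kappa+\Gamma_t(i))\qquad\text{for all }t\le n\text{ and }i\in[N].\tag{7}$$

By the Cauchy–Schwarz inequality, $V_t(i,j)\le8(D_t(i)+D_t(j))$. Hence $\rho(S)\le8\kappa$, and it suffices to prove $\mathrm{OPT}(S)\ge\kappa/(256h)-1/4$.

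The empty subsequence shows that $\mathrm{OPT}(S)\ge0$, which settles the case $\kappa=1$. Otherwise (7) holds with equality for some time $t$ and expert $j$. Write $\Gamma=\Gamma_t(j)$ and $d_s(i)=\ell_s(i)-\ell_s(i_t^\star)$, and set

$$q=\frac{\kappa}{512h^2(\kappa+\Gamma)}.$$

The adversary permutes $\ell_1,\dots,\ell_t$ uniformly at random and presents the first $r$ of them, where $r\sim\mathrm{Bin}(t,q)$ is independent of the permutation. Each index is then presented independently with probability $q$. Replacing each $\ell_s$ by $d_s$ does not change regret, so we measure all losses by $d_s$.

*The learner gains little from knowing which rounds remain.* Let $U$ be a uniformly random subset of $[t]$ of size $u$. Sampling without replacement gives no larger exponential moments than sampling with replacement [21, Theorem 4]. Using $e^y\le1+y+y^2$ for $|y|\le 1$ and (7), we get for every $i$

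$$\mathbb E\exp\Big(-\frac1\kappa\sum_{s\in U}d_s(i)\Big)\le\Big(1-\frac{\Gamma_t(i)}{t\kappa}+\frac{D_t(i)}{t\kappa^2}\Big)^u\le\Big(1+\frac1t\Big)^u\le e.$$

Summing over $i$ and applying Jensen's inequality gives $\mathbb E\min_i\sum_{s\in U}d_s(i)\ge-\kappa h$.

Condition on $r$. When $u$ indices remain, they form such a set $U$, and the next index is uniform on $U$ given the past and the learner's choice. So the learner's expected loss in that round is at least $-\kappa h/u$. Since $u\ge t-r+1$ in every round, its total expected loss is at least

$$-\kappa h\,\mathbb E\frac r{t-r+1}\ge-\kappa h\frac q{1-q}\ge-2q\kappa h.$$

The first inequality uses $\frac r{t-r+1}\binom tr=\binom t{r-1}$.

*The best expert gains more.* Expert $i_t^\star$ has total loss $0$. Expert $j$ has total loss $Y+q\Gamma$, where $Y$ is a sum of independent centered variables bounded by $1$. Its variance is

$$v=q(1-q)D_t(j)\ge\frac{\kappa^2}{1024h^2},$$

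and $\mathbb EY^4\le3v^2+v$. If $v\ge1$, Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt v/2$. So $\mathbb E|Y|\ge(\sqrt v-1)/2$ for every $v$. The expected loss of the best expert is therefore at most

$$\mathbb E\min(0,Y+q\Gamma)\le q\Gamma-\tfrac12\mathbb E|Y|\le q\Gamma-\frac\kappa{128h}+\frac14.$$

Combining the two estimates, every learner has expected regret at least

$$\frac\kappa{128h}-\frac14-2qh(\kappa+\Gamma)=\frac\kappa{256h}-\frac14.$$

Every sequence the adversary can present is $\preceq S$, so this bounds $\mathrm{OPT}(S)$ from below. ∎

### 4.2 A lower bound for order-dependent guarantees

*Proof of Theorem 1.4.* For the non-private bound, subtract $\min_i\ell_t(i)$ from all losses in round $t$. Add an auxiliary expert that follows the previous round's winner. Its shifted loss is zero except in the first round of each run, so its total is at most $J(S)$. The standard small-loss bound $O(\sqrt{L^\star\log N}+\log N)$ [9], applied to these $N+1$ experts, gives the claim.

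For the private bound, take $J$ blocks of $k=\lfloor1/\varepsilon\rfloor$ rounds. The length $n=Jk$ satisfies $J/(2\varepsilon)\le n\le T$. Experts $1$ and $2$ have losses $y_t$ and $1-y_t$, where the $y_t$ are independent and uniform on $\{1/4,3/4\}$. For each block, independently choose a uniform expert $z\in\{3,\dots,N\}$ and give it loss $0$ throughout that block. All other losses are $1$. The winner is constant on each block, so $J(S)\le J$. By Khintchine's inequality,

$$\mathbb EL_n^\star\le\frac n2-\frac14\sqrt{\frac n2}\le\frac n2-\frac18\sqrt{\frac J\varepsilon}.$$

Fix a round $t$, and let $z$ be the expert chosen for its block. Raising the loss of $z$ to $1$ in that block changes $k$ rounds and makes the sequence independent of $z$. Group privacy gives

$$\Pr[i_t=z]\le\frac{e^{k\varepsilon}}{N-2}+ke^{k\varepsilon}\delta\le\frac{2e}T.$$

Since $y_t$ is independent of $(i_t,z)$, the learner's expected loss in round $t$ is at least $\frac12\Pr[i_t\ne z]$. Its total expected loss is thus at least $n/2-e$. Some realization of the sequence has the claimed regret. ∎

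## 5 Discussion and future work

Against an oblivious adversary, one private algorithm matches every achievable monotone regret bound, up to polylogarithmic factors and an additive $\tilde O(1/\varepsilon)$. The proof also characterizes the benchmark. Theorem 1.3 with $\varepsilon=1$ and Lemma 4.1 show that $\mathrm{OPT}(S)+1$ and $\max_{S'\preceq S}\rho(S')$ agree up to polylogarithmic factors.

We do not determine the optimal logarithmic factors. Ignoring powers of $\log\log N$, the best multiplier of $\mathrm{OPT}(S)$ lies between $\sqrt{\log N}$ and $\log^3N$. Specialized algorithms such as those of [6, 24] can therefore be better by logarithmic factors in some parameter ranges. It is open whether a private learner designed for a single monotone bound $B$ can always achieve $O(B)+\tilde O(1/\varepsilon)$. Corollary 1.2 also does not cover bounds that depend on the comparator or on the learner's own losses, such as those of [19].

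## A Special cases of the regret bound

We verify the table in Section 1.1. By Theorem 1.3, it suffices to bound either $\rho$ or the constant $\kappa\ge\rho/8$ from (7).

**Small losses.** For $y,y'\in[0,1]$ we have $(y-y')^2\le y+y'$. Hence $D_t(i)\le2L_t^\star+\Gamma_t(i)$, and $\kappa\le1+\sqrt{2L^\star}$.

**Path length.** We have $V_t(i,j)\le4\max_u\sum_s\partial_s(u)^2$. Hence $\rho\le1+2\sqrt{\max_u\sum_s\partial_s(u)^2}$.

**Corrupted stochastic losses.** Draw the loss vectors i.i.d., with an expert $i^\circ$ whose mean is below all other means by at least $\gamma$. Then change up to $H$ rounds arbitrarily, before the game starts. Let $H'=\ln(NT^2)/\gamma+2H$. By Hoeffding's inequality, with probability at least $1-1/T$, all $t$ and all $i\ne i^\circ$ satisfy

$$\Gamma_t(i)\ge\gamma t-\sqrt{2t\ln(NT^2)}-2H\ge\gamma t/2-H'.$$

If $i\ne j$, at least one of them differs from $i^\circ$. Therefore

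$$V_t(i,j)\le4t\le\frac8\gamma\big(H'+\Gamma_t(i)+\Gamma_t(j)\big),$$

and $\rho\le8/\gamma+\sqrt{8H'/\gamma}$. The failure event adds at most $1$ to the expected regret.

**Square loss.** Let $N\ge\sqrt T$, identify the experts with $\{1/N,2/N,\dots,1\}$, and let $\ell_t(u)=(u-y_t)^2$ for arbitrary $y_t\in[0,1]$. Let $\bar y$ be the mean of $y_1,\dots,y_t$, and let $u^\star$ be the leader at time $t$. Then $|u^\star-\bar y|\le1/N$ and $\Gamma_t(u)=t(u-\bar y)^2-t(u^\star-\bar y)^2$. It follows that

$$D_t(u)\le4t(u-u^\star)^2\le8\Gamma_t(u)+16t(u^\star-\bar y)^2\le8\Gamma_t(u)+16.$$

Hence $\kappa\le8$.

## B The multiplier must grow with $N$

We use the standard halving construction. Let $N=2^r$ and $T=rk$, and divide the rounds into $r$ phases of length $k$. In each phase, split the surviving experts into two halves. The halves receive losses $y_t$ and $1-y_t$, where the $y_t$ are independent fair bits. After the phase, the half with the larger loss is eliminated, with ties broken arbitrarily. Eliminated experts have loss $1$ in all later rounds.

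Every learner has expected loss at least $T/2$. By Khintchine's inequality, the last survivor has expected loss at most $T/2-r\sqrt{k/8}$. So every learner has regret at least $\sqrt{rT/8}$ on some realization $S$.

Each realization contains at most $r+1$ distinct loss columns. A learner that knows $S$ can run multiplicative weights on one representative of each, so $\mathrm{OPT}(S)\le\sqrt{T\ln(r+1)/2}$ [9]. Letting $k$ grow shows that any multiplier in Theorem 1.1 that depends only on $N$ must be $\Omega(\sqrt{\log N/\log\log N})$, with or without privacy.
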